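# Generalization Error Bounds for Randomly-projected Classifiers with a Vanishing Projection Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the generalization error of a linear classifier learned by empirical risk minimization from one $k$-dimensional random projection of arbitrarily distributed data. Existing bounds add a projection penalty to the average label-flipping probability, which in effect divides that average by the failure probability $\delta$. For Gaussian projections we reduce the penalty to $O(\sqrt{\log(1/\delta)/k})$, and show that no data-independent linear map achieves a smaller order. We also show that the Gaussian flipping probability, with a vanishing penalty, bounds the error for sign matrices and sparse embeddings. For margin $\gamma$ and projection error $\epsilon$, the sufficient dimension falls from order $\gamma^{-2}\log(1/(\epsilon\delta))$ to order $\gamma^{-2}\log(1/\epsilon)+\log(1/\delta)$, with the optimal leading constant.

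## 1. Introduction

A random projection is usually drawn once and then applied to all of the data. A guarantee for the resulting classifier must therefore hold for nearly every draw of the matrix. This paper asks how much that requirement costs.

Early guarantees assumed well-separated classes (Arriaga & Vempala, 1999) or sparse data (Calderbank et al., 2009). Developing an idea of Garg et al. (2002), Durrant & Kabán (2013) removed such assumptions. They computed the exact probability that a Gaussian projection flips a predicted label. They then bounded the error of empirical risk minimization (ERM) on projected data by four terms: the training error in the data space, the average flipping probability $F$, a projection penalty, and a VC term. Their penalty is the smaller of $\frac{1-\delta}{\delta}F$ and $\sqrt{3F\log(1/\delta)}$. The second expression is not valid in general, as we show in Section 5.

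The best general bounds we know for a single projection are due to Kabán & Durrant (2017, Theorems 2.1 and 2.3; journal version 2020). They allow subgaussian matrices and have the penalty

$$\min\left\{\frac{1-\delta}{\delta}F,\ \sqrt{\tfrac12\log\tfrac1\delta}\right\}. \tag{1.1}$$

For $\delta\le e^{-2}$ these bounds are trivial unless $F<\delta$. The same authors remove the flipping terms under a condition on the Gaussian width of the data support. Reeve & Kabán (2021) obtain a confidence term that decays with the number of independent projections in an ensemble, but it is uninformative for one projection.

A separate line of work asks when two convex sets remain disjoint after projection. There the theorem of Gordon (1988) gives an additive dependence on $\log(1/\delta)$ for Gaussian matrices (Bandeira et al., 2014), and Oymak & Tropp (2015) prove universality when $k$ is comparable to the ambient dimension. These results concern exact separation and do not bound the $(0,1)$-loss of overlapping classes.

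The flipping bounds above compare ERM with the projection $Rh$ of a data space classifier $h$. For that comparator the factor $1/\delta$ is unavoidable, since all the training points may flip together. We construct a different comparator. Given any set of matrices of probability at least $\delta$, we reveal a matrix from that set a few rows at a time, and choose the weights of the classifier to cancel the bias that the set induces. Every point then flips with nearly its usual probability, so the set cannot consist entirely of bad matrices. Conditioning on a bad event and coupling one coordinate at a time is Marton's method for proving concentration (Marton, 1996; see also Talagrand, 1996). The new ingredient is the cancellation of the bias.

## 2. Preliminaries

### 2.1. The Classification Problem

Let $\mathcal T^N=\{(x_i,y_i)\}_{i=1}^N$ be an i.i.d. sample from an arbitrary distribution on $S^{d-1}\times\{-1,1\}$, and let $(x_q,y_q)$ be an independent query point. For a unit vector $h$, write $\theta_i\in[0,\pi]$ for the angle between $h$ and $y_ix_i$. The training error $\hat E(\mathcal T^N,h)$ is the fraction of points with $\theta_i\ge\pi/2$.

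Let $R$ be a random $k\times d$ matrix independent of the data, with $k<\min\{d,N\}$. Let $\hat h_R$ be any minimizer of the empirical $(0,1)$-loss on $\{(Rx_i,y_i)\}$ among affine classifiers on $\mathbb R^k$. Throughout, $\delta\in(0,1/2)$ and $\ell:=\log(e/\delta)$.

For $\epsilon\in[0,1]$ define

$$U(\epsilon):=\epsilon+C_0\left(\sqrt{\frac{\epsilon\,\big((k+1)\log(e/\epsilon)+\ell\big)}{N}}+\frac{(k+1)\log\frac{eN}{k+1}+\ell}{N}\right),$$

and put $U(\epsilon)=U(1)$ for $\epsilon>1$. This function is nondecreasing, and $U(\epsilon)\le\epsilon+O(\sqrt{(k+\ell)/N})$ when $N\ge\ell$. We use the following VC bound (Li et al., 2001, in the form given by Kontorovich & Larsen, 2026, Theorem 1.1). For an absolute constant $C_0$ and any fixed $R$, with probability at least $1-\delta$, every affine classifier with training error $\epsilon$ on the projected sample has generalization error at most $U(\epsilon)$.

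Let $\Phi$ be the standard normal distribution function and $\chi_k$ the norm of a standard Gaussian vector in $\mathbb R^k$. For Gaussian $R$ and unit vectors $h,x$ at angle $\theta$, the flipping probability of Durrant & Kabán (2013) is

$$f_k(\theta):=\Pr\{(Rh)^TRx\le0\}=\mathrm E\,\Phi(-\chi_k\cot\theta),$$

where the equality follows by conditioning on $Rh$. We shall often use

$$|\Phi(\lambda y)-\Phi(y)|\le|\lambda-1|\qquad(\lambda\ge0,\ y\in\mathbb R), \tag{2.1}$$

which follows by differentiation for $\lambda\ge1/2$ and is trivial otherwise. It gives

$$|f_k(\theta)-\Phi(-\sqrt k\cot\theta)|\le \mathrm E|\chi_k^2/k-1|\le\sqrt{2/k}. \tag{2.2}$$

For $\theta<\pi/2$, replacing $\cot\theta$ by $\cos\theta$ here costs at most a further $\min\{\cos^2\theta,\,1/(k\cos^2\theta)\}\le1/\sqrt k$.

### 2.2. The Random Projections

Rescaling $R$ does not change the learning problem. We take $R$ to be $n^{-1/2}$ times a vertical stack of $n$ i.i.d. blocks $S_1,\dots,S_n$, and write $A_j=S_j^TS_j$. Call $R$ *regular*, with parameters $K\ge1$ and $0<\nu\le K$, if $\mathrm E A_j=I$ and, for all unit vectors $u,x$ and integers $p\ge2$,

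$$\mathrm E\,|u^T(A_j-I)x|^p\le\frac{p!}{2}K^{p-2}\nu^2\big(1+(u^Tx)^2\big). \tag{2.3}$$

Its *effective dimension* is $m:=n/\nu^2$. The letter $C$ denotes constants that depend only on $K$ and may change from line to line. There are two main examples.

**Dense matrices.** Take $n=k$ rows with i.i.d. subgaussian entries of mean 0, variance 1 and fourth moment $\kappa$. For $p=2$ the left side of (2.3) equals $1+(u^Tx)^2+(\kappa-3)\sum_lu_l^2x_l^2$. Summing the positive and negative products $u_lx_l$ separately shows that $\sum_lu_l^2x_l^2\le(1+(u^Tx)^2)/2$. A product of two subgaussian variables is subexponential, which handles $p\ge3$. Thus $R$ is regular with $\nu^2=\max\{1,(\kappa-1)/2\}$ and with $K$ depending only on the subgaussian norm. In particular, $m=k$ for Gaussian matrices and for both matrices of Achlioptas (2003).

**Sparse matrices.** In the block construction of Kane & Nelson (2014), each block has $k/n$ rows. Independently, each column of a block has one random sign in a uniformly random row, so $R$ has $n$ nonzero entries per column. Expanding the square gives (2.3) for $p=2$ with $\nu^2=n/k$. Given the positions, $u^T(A_j-I)x$ is a quadratic polynomial in the signs with second moment $V\le2$. By hypercontractivity (O'Donnell, 2014, Theorem 9.21), its $p$-th absolute moment is at most $(p-1)^pV^{p/2}\le e^pp!\,2^{(p-2)/2}V$. Averaging over the positions shows that $R$ is regular with an absolute $K$, and again $m=k$.

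## 3. Results

For $\theta<\pi/2$, let $t(\theta)$ be the largest $t\ge0$ such that

$$\sqrt{\frac{2t}{m}}+\frac{2Kt}{n}\le\left(1-C\sqrt{\frac{\ell+t}{n}}\right)\cos\theta, \tag{3.1}$$

where $C$ is a sufficiently large constant. Put $t(\theta)=0$ if there is no such $t$ or if $\theta\ge\pi/2$. For a dense matrix with $m=k$, we have $t(\theta)=(1-o(1))\frac k2\cos^2\theta$ as $\ell/k$ and $\cos\theta$ tend to zero. We can now state the main theorem.

**Theorem 3.1 (Generalization Error).** *Let $R$ be regular. With probability at least $1-2\delta$ over $\mathcal T^N$ and $R$,*

$$\Pr\nolimits_{x_q,y_q}\{\hat h_R(Rx_q)\ne y_q\}\le U(\epsilon(h))$$

*simultaneously for all unit vectors $h$ and for each of the following choices of $\epsilon(h)$.*

1. *If $R$ is Gaussian,*
$$\epsilon(h)=\frac1N\sum_{i=1}^Nf_k(\theta_i)+C\sqrt{\frac{\ell}{k}}.$$

2. *For every regular $R$,*
$$\epsilon(h)=\frac1N\sum_{i=1}^N\min\{1,\,2e^{-t(\theta_i)}\}.$$

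3. *For every regular $R$,*
$$\epsilon(h)=\hat E(\mathcal T^N,h)+\frac1N\sum_{i:\,\theta_i<\pi/2}\Phi(-\sqrt m\cos\theta_i)+C\left(\frac{m\ell}{n^2}\right)^{1/4}.$$

Part 1 treats the setting of Durrant & Kabán (2013). Its first term is at most $\hat E(\mathcal T^N,h)+F$, where $F=\frac1N\sum_{\theta_i<\pi/2}f_k(\theta_i)$, and $h$ may be taken to be the data space ERM classifier. The square-root term in (1.1) has thus been divided by a constant multiple of $\sqrt k$. The penalty is small as soon as $k\gg\log(1/\delta)$, whatever the margins. Section 5 shows that its order is optimal.

Part 2 is the useful form when flipping is rare. Here the confidence level enters only through the relative correction in (3.1), whereas (1.1) multiplies each flipping probability by $1/\delta$.

Part 3 extends the Gaussian flipping probability to matrices that are not orthogonally invariant. When $m=k$, the remark after (2.2) lets us replace its summands by $f_k(\theta_i)$. The penalty is $O((\ell/k)^{1/4})$ for sign matrices, and it vanishes for sparse matrices once $n\gg\sqrt{k\ell}$. None of the three bounds depends on $d$.

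All three come from the following theorem, which controls flipping inside an arbitrary event of probability at least $\delta$.

**Theorem 3.2 (Flipping Probability on a Rare Event).** *Let $R$ be regular, let $B$ be a Borel set of matrices with $\Pr\{R\in B\}\ge\delta$, and let $h$ be a unit vector. For each statement below there is a random pair $(\tilde R,w)$, with $\tilde R\in B$ almost surely and $w\in\mathbb R^k$, for which the statement holds for every unit vector $x$. Here $\theta$ is the angle between $h$ and $x$.*

1. *If $R$ is Gaussian, then $\Pr\{w^T\tilde Rx\le0\}\le f_k(\theta)+C\sqrt{\ell/k}$.*
2. *$\Pr\{w^T\tilde Rx\le0\}\le2e^{-t(\theta)}$.*
3. *If $\theta<\pi/2$, then $\Pr\{w^T\tilde Rx\le0\}\le\Phi(-\sqrt m\cos\theta)+C(m\ell/n^2)^{1/4}$.*

## 4. Proofs

### 4.1. Proof of Flipping Probability on a Rare Event - Theorem 3.2

In part 1, conditioning on $B$ displaces the rows, and we use later rows to cancel the displacement of earlier ones. In parts 2 and 3 we discard a few blocks at random and correct the conditional mean of the others.

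#### 4.1.1. Proof of part 1.

We first show that a prescribed shift can be produced exactly from centred Gaussian rows.

**Lemma 4.1.** *Let $z_1,z_2,\dots$ be independent standard Gaussian vectors and let $b$ be a fixed vector. Using one further independent random variable, one can define a stopping time $L$ and a unit vector $\omega\in\mathbb R^L$, known at time $L$, such that $\sum_{j\le L}\omega_jz_j\sim\mathcal N(b,I)$ and $\mathrm E L=\|b\|^2+3$.*

*Proof.* Write $b=\|b\|e$ with $e$ a unit vector, put $g_j=e^Tz_j$, and draw $X\sim\mathcal N(\|b\|,1)$ independently. Let $L$ be the first positive even integer with $\sum_{j\le L}g_j^2\ge X^2$. Since $L\ge2$, we can choose a unit vector $\omega$ with $\sum_j\omega_jg_j=X$, as a measurable function of $X,g_1,\dots,g_L$. The components of the $z_j$ orthogonal to $e$ are independent of $X$ and of all the $g_j$. Their $\omega$-combination is therefore standard Gaussian on $e^\perp$ and independent of $X$, which gives the stated law.

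The variables $g_{2j-1}^2+g_{2j}^2$ are exponential with mean 2. Given $X$, the variable $L/2-1$ is therefore Poisson with mean $X^2/2$, and $\mathrm EL=2+\mathrm EX^2$. □

Put $\rho=\sqrt{\ell/k}$. We may assume that $\rho\le1/4$, since otherwise the claim is trivial, and that the entries of $R$ have variance 1. Write $R=gh^T+G$, where $g=Rh$. The rows of $G$ are standard Gaussian in $h^\perp$ and independent of $g$.

By Gaussian concentration, $\big|\|g\|-\sqrt k\big|\le3\sqrt\ell$ except with probability at most $\delta/2$. We can therefore fix a value of $g$ that satisfies this inequality and has $\Pr\{R\in B\mid g\}\ge\delta/2$. Choose coordinates in $\mathbb R^k$ so that $g=\|g\|e_1$. Let $\tilde R=gh^T+\tilde G$ have the law of $R$ given $g$ and $B$. The relative entropy of $\tilde G$ with respect to $G$ is at most $\log(2/\delta)\le\ell$.

Talagrand (1996) shows that a law with relative entropy $D$ with respect to a standard Gaussian can be coupled to it with mean squared distance at most $2D$. Apply this to each row $r_j$ of $\tilde G$ given the preceding rows, and use the chain rule for relative entropy. We obtain

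$$r_j=z_j+\Delta_j,\qquad\sum_j\mathrm E\|\Delta_j\|^2\le2\ell,$$

where each $z_j$ is standard Gaussian in $h^\perp$ and independent of $(r_i,z_i)_{i<j}$. Continue the sequence beyond $j=k$ with fresh Gaussian vectors $z_j$ and with $\Delta_j=0$.

Put $\alpha=\sqrt\rho\le1/2$ and $J=\lceil\log_2k\rceil$. We divide the rows into consecutive batches. Batch 0 is the first row, with $\omega_1=1$, $\xi_0=z_1$ and $D_0=\Delta_1$. For $i=1,\dots,J$, form batch $i$ by applying Lemma 4.1 to the unused $z_j$ with $b=-D_{i-1}/\alpha$. Define $\xi_i$ and $D_i$ by

$$\sum_{j\in\text{batch }i}\omega_jz_j=\xi_i-D_{i-1}/\alpha,\qquad D_i=\sum_{j\in\text{batch }i}\omega_j\Delta_j.$$

Each $\xi_i$ is standard Gaussian given the earlier batches, so the $\xi_i$ are independent. By Cauchy–Schwarz, $\sum_i\mathrm E\|D_i\|^2\le2\ell$. The expected number of rows used is thus at most $1+3J+2\ell/\rho$. By Markov's inequality, more than $k$ rows are used with probability at most $(1+3J)/k+2\rho\le C\rho$. In that case set $w=0$.

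Otherwise set $w_j=\alpha^i\omega_j$ in batch $i$, and $w_j=0$ on unused rows. The displacements telescope:

$$\tilde R^Tw=\|g\|h+\zeta+\alpha^JD_J,\qquad\zeta:=\sum_{i=0}^J\alpha^i\xi_i.$$

The vector $\zeta$ is defined in either case. It is centred Gaussian on $h^\perp$ with covariance $s^2I$, where $1\le s^2\le1/(1-\rho)$. Also, $\Pr\{\alpha^J\|D_J\|>\rho\}\le4^{-J}\cdot2\ell/\rho^2\le2/k$. For $0<\theta<\pi$ it follows that

$$\Pr\{w^T\tilde Rx\le0\}\le\Phi\left(\frac{\rho-\|g\|\cot\theta}{s}\right)+C\rho.$$

Since $\|g\|/(s\sqrt k)$ is within $4\rho$ of 1, (2.1) and (2.2) bound this by $f_k(\theta)+C\rho$. The cases $\theta\in\{0,\pi\}$ are immediate. □

#### 4.1.2. Proof of part 2.

Let $\tilde R$ have the law of $R$ conditioned on $B$, and now write $S_j$ for its blocks and $A_j=S_j^TS_j$. Let $P$ be the unconditioned law of one block. Given the preceding blocks, $S_j$ has density

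$$p_j=\frac{\Pr\{R\in B\mid S_1,\dots,S_j\}}{\Pr\{R\in B\mid S_1,\dots,S_{j-1}\}}$$

with respect to $P$. We write $\mathrm E_j$ for expectation given everything before step $j$. We write $\mathrm E_P$ for integration over one block $S\sim P$, with $A=S^TS$ and the past held fixed. Define

$$H_j:=\big(\mathrm E_P(1-p_j)_+^2\big)^{1/2}\in[0,1],$$

which is known before step $j$. This one-sided distance is the one used by Marton (1996).

**Lemma 4.2.** *$\mathrm E\sum_jH_j^2\le4\ell$, and $\Pr\{\sum_jH_j^2>8(\ell+t)\}\le e^{-t}$ for all $t\ge0$.*

*Proof.* Since $(1-p)_+\le2|1-\sqrt p|$,

$$\mathrm E_j\,p_j^{-1/2}=\mathrm E_P\sqrt{p_j}=1-\tfrac12\mathrm E_P(1-\sqrt{p_j})^2\le e^{-H_j^2/8}.$$

Hence $\mathrm E\prod_jp_j^{-1/2}e^{H_j^2/8}\le1$. Almost surely $\prod_jp_j=1/\Pr\{R\in B\}\le e^\ell$, so $\mathrm E\exp(\sum_jH_j^2/8)\le e^{\ell/2}$. The claims follow from Jensen's and Markov's inequalities. □

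**The comparator.** Using an independent coin, keep block $j$ with probability $\min\{1,1/p_j\}$, and let $I_j$ indicate that it is kept. On $\{I_j=1\}$ the block has sub-probability density $\min\{1,p_j\}$. It is discarded with conditional probability $\tau_j:=\mathrm E_P(1-p_j)_+\le H_j$. Therefore

$$M_j:=\mathrm E_j[I_jA_j]=(1-\tau_j)I-\Gamma_j,\qquad\Gamma_j:=\mathrm E_P[(1-p_j)_+(A-I)].$$

By Cauchy–Schwarz and (2.3), the operator norm of $\Gamma_j$ is at most $\sqrt2\,\nu H_j$.

Call step $j$ *active* if $H_j\le1/(6K)$. At most $36K^2\sum_jH_j^2$ steps are inactive. At an active step $\|M_j-I\|\le3KH_j\le1/2$, and we put $v_j=M_j^{-1}h$. At an inactive step we put $v_j=0$. Let $w$ be the stack of the vectors $n^{-1/2}I_jS_jv_j$. This construction does not involve $x$.

**Conditional moments.** Fix a unit vector $x$ with $c:=\cos\theta>0$. Then

$$w^T\tilde Rx=\frac1n\sum_jZ_j,\qquad Z_j:=I_jv_j^TA_jx,\qquad\mathrm E_jZ_j=c\,\mathbf 1\{j\text{ is active}\}. \tag{4.1}$$

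Write $\mu_j=v_j^Tx$ and $Y_j=v_j^T(A_j-I)x$. At an active step, the equation $M_jv_j=h$ gives

$$\|v_j\|\le2,\quad\|v_j-h\|\le6KH_j,\quad\mu_j-c=\tau_j\mu_j+x^T\Gamma_jv_j,\quad|\mu_j|\le2c+4\nu H_j. \tag{4.2}$$

At every step,

$$Z_j-\mu_j=I_jY_j-(1-I_j)\mu_j. \tag{4.3}$$

The kept blocks have density at most 1, so (2.3) yields, for $p\ge2$,

$$\mathrm E_j|Z_j-\mu_j|^p\le\frac{p!}2(2K)^{p-2}V_j,$$

where

$$V_j:=\nu^2(\|v_j\|^2+\mu_j^2)+\tau_j\mu_j^2\le\nu^2(1+CH_j)+Cc^2. \tag{4.4}$$

Expanding the exponential of $-\lambda(Z_j-\mu_j)$ and using $1+y\le e^y$, we obtain

$$\mathrm E_j\,e^{-\lambda(Z_j-\mathrm E_jZ_j)}\le\exp\frac{\lambda^2V_j}{2(1-2K\lambda)}\qquad\left(0<\lambda<\frac1{2K}\right).$$

Form the corresponding exponential supermartingale, as in Freedman (1975), and optimize over $\lambda$ (Boucheron et al., 2013, Section 2.4). For any fixed $V,t>0$ this gives

$$\Pr\Big\{\sum_j(Z_j-\mathrm E_jZ_j)\le-\sqrt{2Vt}-2Kt\ \text{ and }\ \sum_jV_j\le V\Big\}\le e^{-t}. \tag{4.5}$$

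**Conclusion.** Let $t>0$ and suppose that $\eta:=\sqrt{(\ell+t)/n}\le1$. By Lemma 4.2, except with probability $e^{-t}$, we have $\sum_jH_j\le\sqrt8\,n\eta$ and at most $Cn\eta$ steps are inactive. On this event $\sum_jV_j\le V:=n\nu^2(1+C\eta)+Cnc^2$. Moreover $\sqrt{2Vt}/n\le(1+C\eta)\sqrt{2t/m}+C\eta c$. By (4.1) and (4.5), there is a constant $C_1\ge1$, depending only on $K$, such that

$$\Pr\left\{w^T\tilde Rx\le(1-C_1\eta)c-(1+C_1\eta)\sqrt{\frac{2t}m}-\frac{2Kt}n\right\}\le2e^{-t}. \tag{4.6}$$

Take the constant in (3.1) to be at least $2C_1$. If $t=t(\theta)>0$, then $\eta\le1$ and the threshold in (4.6) is nonnegative, which proves the claim. If $t(\theta)=0$ there is nothing to prove. □

#### 4.1.3. Proof of part 3.

We keep the construction of part 2, smooth it slightly, and apply Lindeberg's replacement method. Put

$$\rho=\frac{\sqrt{m\ell}}n,\qquad z=\rho^{1/4},\qquad a=\sqrt m\,c,\qquad T_j=\frac1{\nu\sqrt n}\sum_{i\le j}Z_i,$$

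so that $T_n=\sqrt m\,w^T\tilde Rx$. We may assume $\rho\le1$. Note that

$$\sqrt{\ell/n}=\nu\rho\le K\rho,\qquad\sqrt{\ell/m}\le K^2\rho,\qquad1/(\nu\sqrt n)\le\rho. \tag{4.7}$$

The comparator for this part is $w'=w+z\xi/\sqrt m$, with $\xi$ an independent standard Gaussian vector in $\mathbb R^k$. Conditioning on $(\tilde R,w)$ and using (2.1),

$$\Pr\{w'^T\tilde Rx\le0\}\le\mathrm E\,\Phi(-T_n/z)+\mathrm E\big|\|\tilde Rx\|^2-1\big|.$$

By Bernstein's inequality, $\big|\|Rx\|^2-1\big|$ exceeds $2\sqrt{u/m}+Ku/n$ with probability at most $2e^{-u}$. Conditioning on $B$ multiplies this probability by at most $e^\ell$. The last expectation is therefore at most $C(\sqrt{\ell/m}+\ell/n)\le C\rho$. It remains to show that

$$\mathrm E\,\Phi(-T_n/z)\le\Phi(-a)+Cz^2. \tag{4.8}$$

**The case $a>1/z$.** By (4.4), the martingale part of $T_n$ has second moment at most $C(1+a^2/n)$. The expected fraction of inactive steps is at most $C\ell/n$. Hence $\mathrm E(T_n-a)^2\le C+Ca^2\rho^2$. The left side of (4.8) is $\Pr\{T_n+z\xi_1\le0\}$, which Chebyshev's inequality bounds by $C/a^2+C\rho^2\le Cz^2$.

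**The case $a\le1/z$.** Now $c\le K\nu$ by (4.7). Let $Y=h^T(A-I)x$, and define $\sigma\ge0$ by $\mathrm E_PY^2=\sigma^2\nu^2$, so that $\sigma^2\le1+c^2$. We claim that $W_j:=Z_j-c$ satisfies

$$|\mathrm E_jW_j|\le CcH_j^2,\qquad|\mathrm E_jW_j^2-\sigma^2\nu^2|\le C\nu H_j,\qquad\mathrm E_j|W_j|^3\le C(\sigma+H_j)\nu^2. \tag{4.9}$$

At an inactive step these hold because $W_j=-c$ and $H_j>1/(6K)$.

At an active step the mean is zero. By (4.2), $|\mu_j|\le C\nu$ and $|\mu_j-c|\le C\nu H_j$. By (2.3) and (4.2), $\mathrm E_P|Y_j-Y|^p\le C\nu^2H_j^p$ for $p=2,3$. From (4.3),

$$\mathrm E_jW_j^2=\mathrm E_PY_j^2-\mathrm E_P[(1-p_j)_+Y_j^2]+\tau_j\mu_j^2-(\mu_j-c)^2.$$

The first term is within $C\nu^2H_j$ of $\sigma^2\nu^2$. The second has size at most $H_j(\mathrm E_PY_j^4)^{1/2}\le C\nu H_j$, and the last two have size at most $C\nu^2H_j$. This proves the second estimate. The third follows from (4.3), the same bounds, and $\mathrm E_P|Y|^3\le(\mathrm E_PY^2\,\mathrm E_PY^4)^{1/2}\le C\sigma\nu^2$.

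Now define

$$s_j^2=z^2+\sigma^2\frac{n-j}n,\qquad\Psi_j(y)=\Phi\left(-\frac{y+a(n-j)/n}{s_j}\right).$$

Then $\Psi_{j-1}(y)=\mathrm E\,\Psi_j(y+a/n+\sigma\xi_1/\sqrt n)$, whereas $T_j=T_{j-1}+a/n+W_j/(\nu\sqrt n)$. The $i$-th derivative of $\Psi_j$ is bounded by $C/s_j^i$ for $i\le3$. Taylor expansion about $T_{j-1}+a/n$, with (4.7) and (4.9), gives

$$|\mathrm E_j\Psi_j(T_j)-\Psi_{j-1}(T_{j-1})|\le\frac Cn\left(\frac{aH_j^2}{z}+\frac{H_j}{\nu z^2}+\frac{\rho(\sigma+H_j)}{s_j^3}\right). \tag{4.10}$$

By Lemma 4.2, $\frac1n\mathrm E\sum_jH_j^2\le4\nu^2\rho^2$ and $\frac1n\mathrm E\sum_jH_j\le2\nu\rho$. Comparison with an integral gives

$$\frac1n\sum_j\frac\sigma{s_j^3}\le\frac{\sigma}{nz^3}+\min\left\{\frac\sigma{z^3},\frac2{\sigma z}\right\}\le\frac C{z^2}.$$

The expected sum of the errors (4.10) is therefore at most $C(a\rho^2/z+\rho/z^2+\rho^2/z^3)\le Cz^2$. Finally, $\Psi_n(T_n)=\Phi(-T_n/z)$, and (2.1) gives

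$$\Psi_0(0)\le\Phi\left(-\frac a{\sqrt{1+c^2+z^2}}\right)\le\Phi(-a)+c^2+z^2.$$

Since $c^2=a^2/m\le C\rho^2/z^2\le Cz^2$, this proves (4.8). As $z^2=(m\ell/n^2)^{1/4}$, part 3 follows. □

### 4.2. Proof of Generalization Error Bound - Theorem 3.1

Fix the training set. Let $\epsilon_*$ be the infimum of $\epsilon(h)$ over all unit vectors $h$ and all applicable parts of the theorem. It does not depend on the draw of $R$. Define the closed set

$$B=\left\{R:\ \frac1N\sum_{i=1}^N\mathbf 1\{y_iw^TRx_i\le0\}>\epsilon_*\ \text{ for every }w\in\mathbb R^k\right\}.$$

Suppose that $\Pr\{R\in B\}\ge\delta$. Let $\epsilon'$ be the least multiple of $1/N$ strictly greater than $\epsilon_*$, and choose $h$ and a part of the theorem with $\epsilon(h)<\epsilon'$. Take the pair $(\tilde R,w)$ from the corresponding part of Theorem 3.2, and apply its bound to each vector $y_ix_i$. In part 3, use the bound 1 for the points that $h$ misclassifies. By linearity of expectation,

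$$\mathrm E\,\frac1N\sum_{i=1}^N\mathbf 1\{y_iw^T\tilde Rx_i\le0\}\le\epsilon(h)<\epsilon'.$$

But $\tilde R\in B$ almost surely, so the quantity inside the expectation is almost surely at least $\epsilon'$. This is a contradiction.

Hence, for every training set, the training error of $\hat h_R$ is at most $\epsilon_*$ with probability at least $1-\delta$ over $R$. For every fixed $R$, the VC bound of Section 2.1 holds with probability at least $1-\delta$ over $\mathcal T^N$. A union bound and the monotonicity of $U$ complete the proof. □

## 5. Geometric Interpretation of the Projection Penalty

The normal vectors available after projection are those in the row space of $R$. Let $\psi$ be the angle between $h$ and that space. For a uniformly oriented row space, $\sqrt d\cot\psi$ is asymptotically distributed as $\chi_k$. Its relative fluctuation at confidence $1-\delta$ is of order $\sqrt{\ell/k}$. The next result shows that no choice of weights can compensate for this fluctuation, whatever the law of the matrix.

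**Proposition 5.1.** *Fix $k$, $\theta\in(0,\pi/2)$ and $a>0$ with $\Pr\{\chi_k<a\}>2\delta$. For all large $d$ and every law on $k\times d$ matrices, there are a unit vector $h$ and a data distribution with the following properties. Every $yx$ makes angle $\theta$ with $h$. With probability greater than $2\delta$ over $R$, every affine classifier on the projected data has generalization error at least $\Phi(-a\cot\theta)$.*

*Proof.* Let $y$ be a uniform sign and let $x=y\cos\theta\,h+\sin\theta\,u$, with $u$ independent and uniform on the unit sphere of $h^\perp$. A coordinate $u_1$ of $u$ has a symmetric unimodal density for $d\ge4$. For $v$ in the row space, $v^Tx$ is distributed given $y$ as $y\cos\theta\,v^Th+\sin\theta\,\|v_\perp\|u_1$, where $v_\perp$ is the component of $v$ in $h^\perp$. Any rule based on $v^Tx$ therefore has error at least $\Pr_u\{u_1\ge\cot\theta\cot\psi\}$.

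We may enlarge the row space to dimension $k$, since this only decreases $\psi$. Now draw $h$ uniformly and independently of $R$. The law of $\psi$ does not depend on that of $R$. As $d\to\infty$, we have $\sqrt d\cot\psi\to\chi_k$ and $\sqrt d\,u_1\to\mathcal N(0,1)$ in distribution.

Choose $a'<a$ with $\Pr\{\chi_k<a'\}>2\delta$. For large $d$, we have both $\Pr\{\sqrt d\cot\psi<a'\}>2\delta$ and $\Pr\{\sqrt d\,u_1\ge a'\cot\theta\}\ge\Phi(-a\cot\theta)$. By averaging, the first inequality holds for some fixed $h$. □

To apply this we need a lower bound on the lower tail of $\chi_k$. Let $0\le t\le\sqrt k/2$ and $\lambda=1-t/\sqrt k$. The law $\mathcal N(0,\lambda^2I_k)$ gives mass at least $1/2$ to the ball of radius $\sqrt k-t$. Its density with respect to $\mathcal N(0,I_k)$ has second moment $(1-(1-\lambda^2)^2)^{-k/2}\le e^{3t^2}$. By Cauchy–Schwarz, $\Pr\{\chi_k<\sqrt k-t\}\ge e^{-3t^2}/4$. So Proposition 5.1 applies with

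$$a=\sqrt k-t_\delta,\qquad t_\delta:=\sqrt{\tfrac13\log\tfrac1{9\delta}},\qquad e^{-3k/4}\le\delta\le\tfrac19. \tag{5.1}$$

Take $\cot\theta=1/\sqrt k$. The unavoidable error is at least $\Phi(-1)+0.24\,t_\delta/\sqrt k$, while $f_k(\theta)\le\Phi(-1)+\sqrt{2/k}$ by (2.2). Letting $N\to\infty$ removes the VC terms. Thus, for $\delta$ between $e^{-3k/4}$ and a small absolute constant, every data-independent linear map requires a penalty of order $\sqrt{\ell/k}$. This matches part 1 of Theorem 3.1.

The proposition also shows that the penalty $\sqrt{3F\log(1/\delta)}$ in Theorem 3.1 of Durrant & Kabán (2013) cannot hold in general. Take $\theta=\pi/4$, $a=1$ and $\delta=\Pr\{\chi_k<1\}/3$, so that $\log(1/\delta)=O(k\log k)$. The vector $h$ has zero training error, so it is a data space ERM classifier, and $F=f_k(\pi/4)\le e^{-k/4}$ by their spherical cap estimate. Their bound then tends to zero as $N\to\infty$ and then $k\to\infty$. Yet the error is at least $\Phi(-1)$ with probability greater than $2\delta$. The cause is that their Chernoff bound (4.18) is applied outside its range of relative deviations below one. Their Markov bound is unaffected.

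## 6. Two Corollaries

### 6.1. Projection Dimension for Data with a Soft Margin

For $\gamma\in(0,1)$, let $\hat E_\gamma$ be the minimum over unit vectors $h$ of the fraction of training points with $\cos\theta_i<\gamma$.

**Corollary 6.1 (Generalization Error - Soft Margin).** *Let $\epsilon\in(0,1)$ and $L=\log(2/\epsilon)$. With probability at least $1-2\delta$, the generalization error of $\hat h_R$ is at most $U(\hat E_\gamma+\epsilon)$ in either of the following cases.*

1. *$R$ is dense with $\kappa\le3$, and*
$$\sqrt k\ge\frac{\sqrt{2L}}\gamma+C\sqrt{L+\ell}.$$

2. *$R$ is sparse and, for some $\alpha\in(0,1)$,*
$$k\ge\frac{2(1+\alpha)L}{\gamma^2},\qquad n\ge\frac C{\alpha^2}\left(\frac L\gamma+\ell\right).$$

*Proof.* By part 2 of Theorem 3.1, it suffices to check (3.1) with $t=L$, $m=k$ and $\cos\theta=\gamma$. In case 1, multiply (3.1) by $\sqrt k/\gamma$ and use $2KL/(\gamma\sqrt k)\le K\sqrt{2L}$. In case 2, $\sqrt{2L/k}\le(1-\alpha/4)\gamma$, and the condition on $n$ makes each of the two terms involving $n$ at most $\alpha\gamma/8$. □

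The corresponding condition in Kabán & Durrant (2017) is $k\ge8\gamma^{-2}\log(1/(\epsilon\delta))$. In Corollary 6.1 the confidence term is no longer multiplied by $\gamma^{-2}$.

Conversely, apply Proposition 5.1 with $\cos\theta=\gamma$ and with $\delta$ in the range (5.1). Suppose a data-independent linear map attains error below $\epsilon$, with probability $1-2\delta$, on all distributions with margin $\gamma$ in all dimensions. Then

$$\sqrt k\ge\frac{\sqrt{1-\gamma^2}}\gamma\,\Phi^{-1}(1-\epsilon)+t_\delta.$$

The first term is $(1-o(1))\sqrt{2L}/\gamma$ as $\epsilon,\gamma\to0$. Case 1 therefore has the optimal leading constant and, in this range of $\delta$, the optimal order of the confidence term.

### 6.2. A Polynomial-time Learner for Separable Data

Minimizing the $(0,1)$-loss is computationally hard in general, and separable data need not remain separable after projection. The comparator of Section 4.1.2 also controls the hinge loss, which can be minimized by linear programming.

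**Corollary 6.2 (Generalization Error - Hinge Loss).** *Suppose that $yh^Tx\ge\gamma>0$ almost surely for some unit vector $h$. Let $\epsilon\in(0,1)$, and let $R$ be dense with $k\ge C(\gamma^{-2}\log(2/\epsilon)+\ell)$. With probability at least $1-2\delta$, every minimizer of $\frac1N\sum_i(1-y_iw^TRx_i)_+$ has generalization error at most $U(\epsilon)$.*

*Proof.* Fix the training set, and let $B$ be the set of matrices for which the minimum hinge loss exceeds $\epsilon$. Suppose that $\Pr\{R\in B\}\ge\delta$. Construct $(\tilde R,w)$ as in Section 4.1.2 and put $X_i=2y_iw^T\tilde Rx_i/\gamma$.

With $t=\log(18/\epsilon^2)$, the condition on $k$ makes the threshold in (4.6) at least $\gamma/2$. Hence $\Pr\{X_i<1\}\le\epsilon^2/9$. By (4.1) and (4.4), $y_iw^T\tilde Rx_i$ is a nonnegative term plus a martingale sum with second moment at most $C/k\le\gamma^2$. Hence $\mathrm E(1-X_i)_+^2\le9$. Cauchy–Schwarz now gives $\mathrm E(1-X_i)_+\le\epsilon$ for every $i$, which contradicts $\tilde R\in B$.

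So $\Pr\{R\in B\}<\delta$. The hinge loss dominates the $(0,1)$-loss, and the VC bound finishes the proof. □

## 7. Summary and Discussion

For a classifier trained on one Gaussian projection, the worst-case price of confidence $1-\delta$ in the matrix is an additive error of order $\sqrt{\log(1/\delta)/k}$. The much larger penalty in earlier bounds comes from fixing the comparator $Rh$, since the learner can adjust its weights to the matrix it receives. Our second construction uses only independent blocks and a moment condition. It therefore carries the Gaussian flipping probability over to sign matrices and sparse embeddings, which is the kind of extension that Durrant & Kabán (2013) asked for.

We have not made the constants explicit. When $F$ is much smaller than $\delta$, the Markov penalty in (1.1) can still be numerically better. For non-Gaussian dense matrices there is also a gap between our additive penalty $(\ell/k)^{1/4}$ and the lower bound $(\ell/k)^{1/2}$, and we do not know the correct exponent for sign matrices.
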